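\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=0.8in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Kr}{\mathsf{K}}
\DeclareMathOperator{\Ent}{Ent}

\title{How Nonlinear Must a Code Be?\\ Rank, Kernel and the List Decoding Error Exponent\\ over the Binary Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Over the binary erasure channel with fixed list size $L\ge3$, random codes have a larger error exponent than random linear codes at rates below the critical rate of the linear ensemble. We ask how much nonlinearity this gain requires. On an explicit interval just below that critical rate, we prove that no linear code obtains any of the gain, and we determine the optimal exponent as a function of the kernel dimension of the code. On the same interval, if $L+1$ is a power of two or three times a power of two, we determine it as a function of the rank and the kernel dimension together. In these cases a random union of cosets inside a random linear code is optimal. For $L=6$ the formula for the rank fails.
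\end{abstract}

\noindent\textbf{Keywords:} Erasure channel, list decoding, error exponent, nonlinear code, rank, kernel, linear programming bound.

\section{Introduction}
\subsection{Background}
Consider the binary erasure channel with erasure probability $0<\ep<1$. A list decoder of size $L$ fails when more than $L$ codewords agree with the unerased symbols. We write $P_{\rm ld}(C,L,\ep)$ for the probability of failure when a uniformly chosen word of the code $C$ is sent. Throughout, $\log$ is to base $2$, and
$$L\ge3,\qquad m:=\lfloor\log L\rfloor+1,\qquad\text{so that }2\le m<L.$$
Let $h$ and $D(\cdot\|\cdot)$ be the binary entropy and divergence in bits, and put
$$d(s):=D(s\|1-\ep),\qquad R_j:=\frac{1-\ep}{1-\ep+2^j\ep},\qquad T_j(R):=\min_{0\le s\le1}\,[d(s)+j(s-R)_+].$$

Chan \cite{Chan} computed the average of $P_{\rm ld}$ over all codes of a given length and size. At rate $R$ its exponent is $T_L(R)$, in agreement with Gallager's bound \cite[Exercise 5.20]{Gallager}. For random linear codes, work begun by Shen and Fu \cite{SF} and continued in \cite{CFX,Xiong} gives the exponent $T_m(R)$. The two differ exactly when $R<R_m$. This gap is pointed out in \cite{CFX,Chan} and plotted in \cite[Figure 1]{Chan}.

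A comparison of two averages leaves open whether a well chosen linear code, or a nearly linear one, could do as well as a random code. We therefore ask how far from linear a code must be to obtain a given part of the gain. We use the two standard measures of nonlinearity. The \emph{rank} of $C\subseteq\F_2^n$ is the dimension of its linear span $\langle C\rangle$. The \emph{kernel} is the space $K(C):=\{v:C+v=C\}$ of its translation symmetries. Always $\#K(C)\le\#C\le\#\langle C\rangle$, with equalities for linear codes.

The known converse bounds do not answer this question. The sphere-packing bound \cite{SGB} equals $T_L(R)$ near $R_m$, and the zero-rate and straight-line bounds for list decoding (see \cite{BD}) improve on it only at lower rates. Guruswami \cite{Gur03} separated linear from nonlinear codes for an adversarial erasure fraction close to $1$. The closest precedent for our results is the theorem of Barg and McGregor \cite{BM} that, for ordinary decoding on sufficiently noisy binary symmetric channels, the random coding exponent is exact on an interval below the critical rate. It rests on linear programming estimates of the distance distribution \cite{AB,Litsyn}. We know of no published determination of the optimal list decoding exponent of linear codes at a positive rate below $R_m$, nor of its dependence on rank or kernel.

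\subsection{Statement of Main Results}
For $0<R<1$, $0\le\eta\le1-R$ and $0\le\zeta\le R$, let $E_L(R,\eta,\zeta)$ be the supremum of $\limsup_n-\frac1n\log P_{\rm ld}(C_n,L,\ep)$ over all sequences of codes $C_n\subseteq\F_2^n$ with
$$\log\#C_n=Rn+o(n),\quad \dim\langle C_n\rangle\le(R+\eta)n+o(n),\quad \dim K(C_n)\ge(R-\zeta)n-o(n).$$
The value $\eta=1-R$ leaves the rank free, and $\zeta=R$ leaves the kernel free. Let $E_L^{\rm lin}(R)$ be the same supremum over linear codes. Define
$$G_L(\eta,\zeta):=\min_{0\le i\le m}\left[i\zeta+\left(\lfloor L/2^i\rfloor+i-m\right)\eta\right].$$
We also need the functions
$$\psi(\sigma):=h\Big(\frac{1-\sqrt{1-\sigma^2}}2\Big),\qquad \chi(\sigma):=1-h\Big(\frac{1-\sqrt\sigma}2\Big),$$
and the constants $\beta_1:=\psi(R_1)/R_1$ and $\beta_2:=\chi(R_2)/R_2$, which lie in $(0,1)$ and depend only on $\ep$. Finally set
$$(L^+,m^*,\beta):=\begin{cases}
(3\cdot2^{m-2}-1,\ m-2,\ \max\{\beta_1,\beta_2\})&(L<3\cdot2^{m-2})\\
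(2^m-1,\ m-1,\ \beta_1)&(L\ge3\cdot2^{m-2}).
\end{cases}$$
Thus $L\le L^+<2^m$, and $L=L^+$ exactly for $L=3,5,7,11,15,23,\dots$

We begin with a lower and an upper bound. The second is the main work of the paper.

\begin{theorem}\label{Bounds}
\begin{enumerate}
\item If $R_{m+1}\le R\le R_m$, then
$$E_L(R,\eta,\zeta)\ge\min\{T_L(R),\ T_m(R)+G_L(\eta,\zeta)\}.$$
\item If $s$ satisfies $\beta s+G_{L^+}(\eta,\zeta)<R\le s\le R_m$, then
$$E_L(R,\eta,\zeta)\le d(s)+m(s-R)+G_{L^+}(\eta,\zeta).$$
For $s=R_m$ the right side equals $T_m(R)+G_{L^+}(\eta,\zeta)$.
\end{enumerate}
\end{theorem}

One consequence is that the best linear codes fall behind at the same rate as the average ones.

\begin{theorem}\label{Linear}
\begin{enumerate}
\item If $\beta_1R_m<R<1-\ep$, then $E_L^{\rm lin}(R)=T_m(R)$.
\item If $R_L\le R<R_m$, then $E_L^{\rm lin}(R)<T_L(R)$. This extends to all $0<R<R_m$ provided that $\ep+(1-\ep)2^{-L}<\ep^{1-2^{-m}}$.
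\end{enumerate}
\end{theorem}

Our answer to the question holds on
$$I:=\{R\in[R_{m+1},R_m]:\ D(R\|R_m)<R-\beta R_m\},$$
which is an interval of positive length with right endpoint $R_m$, for every $\ep$ and $L$.

\begin{theorem}\label{Trade}
Let $R\in I$.
\begin{enumerate}
\item If $L=L^+$, or if $\eta\ge\zeta$, then
$$E_L(R,\eta,\zeta)=\min\{T_L(R),\ T_m(R)+G_L(\eta,\zeta)\}.$$
\item For every $L\ge3$, the optimal exponent under the kernel constraint alone is
$$E_L(R,1-R,\zeta)=\min\{T_L(R),\ T_m(R)+m^*\zeta\}.$$
\item If $L=L^+$, the optimal exponent under the rank constraint alone is
$$E_L(R,\eta,R)=\min\{T_L(R),\ T_m(R)+(L-m)\eta\}.$$
\item The formula in Statement 3 is false for $L=6$: if $R<R_3$, then $E_6(R,\eta,R)>T_3(R)+3\eta$ for all sufficiently small $\eta>0$.
\end{enumerate}
\end{theorem}

On $I$ the whole gain is $T_L(R)-T_m(R)=D(R\|R_m)$. So the least kernel deficiency $\zeta$ that allows the exponent of \cite{Chan} is $D(R\|R_m)/m^*$. When $L=L^+$, the least rank excess $\eta$ is $D(R\|R_m)/(L-m)$.

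For the parameters $\ep=1/4$ and $L=4$ of \cite[Figure 1]{Chan}, we have $m=3$ and $R_m=3/11\approx0.273$. The lower curve of that figure is the exact exponent of the best linear codes for $R\ge0.214$. Since $19/64<2^{-7/4}$, linear codes are strictly suboptimal at every positive rate below $3/11$. The interval $I$ contains $[0.224,3/11]$. We also note that $\beta_1\to0$ as $\ep\to1$, so on very noisy channels Statement 1 of Theorem \ref{Linear} covers all but a vanishing fraction of $(0,R_m)$.

Section \ref{Pre} reduces the error probability of a good code to the $m$-th moment of its list size. Section \ref{P1} proves Theorem \ref{Bounds}, bounding this moment by a count of affine subspaces of small support. Section \ref{P2} proves Theorems \ref{Linear} and \ref{Trade}.

\section{Preliminaries}\label{Pre}
\subsection{Notation and Standard Facts}
We write $A\gtrsim B$, or $B\lesssim A$, for $A\ge2^{-o(n)}B$. The $o(n)$ term may depend on the fixed parameters and on error terms in the hypotheses, but is otherwise uniform. Exactly $k$ positions are unerased with probability $2^{-nd(k/n)+O(\log n)}$. Expanding the divergences gives
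\begin{equation}\label{tilt}
d(s)+j(s-R)=D(s\|R_j)+j(1-R)-\log(1-\ep+2^j\ep),
\end{equation}
and hence
\begin{equation}\label{T}
T_j(R)=\begin{cases}
d(R)&(R_j\le R\le1-\ep)\\
d(R_j)+j(R_j-R)=d(R)-D(R\|R_j)&(0\le R\le R_j).
\end{cases}
\end{equation}
If $k=\lfloor\log(\#C/2L)\rfloor$ given positions are unerased, at most $L2^k\le\#C/2$ codewords are decoded successfully. This gives the sphere-packing bound
\begin{equation}\label{sp}
E_L(R,\eta,\zeta)\le d(R).
\end{equation}

Both $\psi$ and $\chi$ are strictly convex, since $\psi'(1/\cosh u)=u/(\ln2\,\sinh u)$ and $\chi(\sigma)\ln2=\sum_{r\ge1}\sigma^r/(2r(2r-1))$. They vanish at $0$ and equal $1$ at $1$. So $\psi(\sigma)/\sigma$ and $\chi(\sigma)/\sigma$ increase strictly to $1$ on $(0,1]$.

Let $\Kr_\tau$ be the binary Krawtchouk polynomial of degree $\tau$ for length $a$, so that $\Kr_\tau(|y|)=\sum_{|u|=\tau}(-1)^{u\cdot y}$ for $y\in\F_2^a$, where $|\cdot|$ is Hamming weight. Call $F:\{0,\dots,a\}\to\mathbb R$ \emph{positive definite} if $F(|y|)$ is a non-negative combination of characters of $\F_2^a$. This class is closed under products. We use the following facts from \cite{MS,MRRW}.
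\begin{itemize}
\item[(K1)] The functions $\Kr_i(|y|)$ are orthogonal for uniform $y$, with mean square $\binom ai=\Kr_i(0)$. Also
$$(a-t)\Kr_\tau(t+1)=(a-2\tau)\Kr_\tau(t)-t\Kr_\tau(t-1).$$
\item[(K2)] Let $t_1$ be the least root of $\Kr_\tau$. Then $\Kr_i(t_1)>0$ for $i<\tau$. If $\Phi(t):=\sum_{i<\tau}\Kr_i(t_1)\Kr_i(t)/\binom ai$, then $(t_1-t)\Phi(t)$ is a positive multiple of $\Kr_\tau(t)$.
\item[(K3)] If $\tau/a$ stays in a compact subset of $(0,1/2)$, then $t_1=a/2-\sqrt{\tau(a-\tau)}+o(a)$.
\end{itemize}

\subsection{Moments of the List Size of a General Code}
Let $X$ be a uniformly chosen word of $C$, and let $N$ be the number of codewords that agree with $X$ on the unerased positions. Thus $P_{\rm ld}(C,L,\ep)=\P(N>L)$. In general a moment of $N$ can be dominated by rare, very long lists. The next lemma excludes this for the codes that concern us.

\begin{lemma}\label{Moment}
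Let $\delta>0$, and suppose that $\P(N>L\mid X=x)\le2^{-n(d(R_m)+\delta)}$ for every $x\in C$. Then
$$\E[N^m\one_{N>L}]\le c_0\,P_{\rm ld}(C,L,\ep),$$
where $c_0$ depends only on $\ep$, $L$ and $\delta$.
\end{lemma}
\begin{proof}
Put $c:=d(R_m)\ln2$ and $\bar\ep:=1-\ep$. For $0\le v\le1$ define the continuous function
$$\Gamma(v):=\bar\ep v\ln v-(\ep+\bar\ep v)\ln(\ep+\bar\ep v)-c(\ep+\bar\ep v).$$

\textbf{Step 1.} We show that
\begin{equation}\label{letter}
p\,\Gamma(p^m)+(1-p)\,\Gamma((1-p)^m)\le0\qquad(0\le p\le1).
\end{equation}
Write $r=R_m$ and $Z=\ep+\bar\ep2^{-m}$. Then $\ep=Z(1-r)$, $\bar\ep2^{-m}=Zr$ and $c=-rm\ln2-\ln Z$. Substitution gives
$$\frac{\Gamma(2^{-m}y)}{Zr(1-r)}=J(y)-(y-1)m\ln2,\qquad J(y):=\frac{ry\ln y-(1-r+ry)\ln(1-r+ry)}{r(1-r)}.$$
We have $J(1)=J'(1)=0$ and $J''(y)=1/(y(1-r+ry))$. Hence $J\le J_0$, where $J_0(y)=y-1-\ln y$ for $y\le1$ and $J_0(y)=y\ln y-y+1$ for $y\ge1$. Consider
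$$H(u):=\big[u^m-1-m(1-1/u)\big]m\ln2-J_0(u^m),\qquad H(1)=0.$$
For $0<u\le1$ we have $uH'(u)=m[1-u^m-(1/u-u^m)m\ln2]\le0$, because $m\ln2>1$. For $u\ge1$,
$$uH'(u)=m^2u^m\big[(1-u^{-m-1})\ln2-\ln u\big].$$
The bracket is concave in $\ln u$ and vanishes at $u=1$, so the minimum of $H$ on $[1,2]$ is at an endpoint. As $H(2)=2^m-1-m(1+m/2)\ln2>0$ for $m\ge2$, we get $H\ge0$ on $(0,2]$. Therefore
$$u\,\Gamma((u/2)^m)\le(1-u)\,Zr(1-r)m^2\ln2\qquad(0\le u\le2).$$
Adding the cases $u=2p$ and $u=2(1-p)$ proves (\ref{letter}).

\textbf{Step 2.} Let $f=N^m\one_{N>L}$. For fixed $X$, this is a function of the $n$ independent erasure indicators. Its entropy $\Ent f=\E[f\ln f]-\E f\ln\E f$ is at least $\E f\cdot\ln(1/\P(f>0))$ by Jensen's inequality. By sub-additivity of entropy \cite[Theorem 4.10]{BLM}, it is at most $\sum_i\E[\Ent_if]$, where $\Ent_i$ is taken over the $i$-th indicator alone. Averaging over $X$ yields
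\begin{equation}\label{ent}
n\delta\ln2\cdot\E f\le\sum_{i=1}^n\E[\Ent_if-cf].
\end{equation}
Fix $i$ and condition on the received word outside position $i$. Then $X$ is uniform on the $N_0$ compatible codewords. Let $p_b$ be the fraction of them with $i$-th bit $b$. If $N_0\le L$, then $f=0$. Otherwise the conditional mean of $\Ent_if-cf$ is
$$N_0^m\sum_{b=0,1}p_b\,\Gamma\big(p_b^m\one_{p_bN_0>L}\big).$$
The indicator changes a term only if $p_b\le L/N_0$. So by (\ref{letter}) this mean is at most $c_1N_0^{m-1}$, where $c_1=4L\max|\Gamma|$. Since $N=N_0$ whenever position $i$ is erased, (\ref{ent}) and H\"older's inequality give
$$\delta\ln2\cdot\E f\le\frac{c_1}\ep\,\E[N^{m-1}\one_{N>L}]\le\frac{c_1}\ep\,(\E f)^{1-1/m}\,\P(N>L)^{1/m}.$$
The lemma follows with $c_0=(c_1/(\ep\delta\ln2))^m$.
\end{proof}

\section{Proof of Theorem \ref{Bounds}}\label{P1}
\subsection{The Lower Bound}
Shortening lists by passing to a random subset of a linear code is an idea from \cite{Gur11}. We apply it to cosets. Let $V$ be a binary vector space of dimension $\lfloor(R+\eta)n\rfloor$, and $K$ a subspace of dimension $\lfloor(R-\zeta)n\rfloor$. Choose $B\subseteq V$ uniformly among the unions of cosets of $K$ of total size $2^{\lfloor Rn\rfloor}$, and put $\alpha=\#B/\#V$. Independently choose a uniform injective linear map $\phi:V\to\F_2^n$. The code $C=\phi(B)$ satisfies the rank and kernel constraints.

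Condition on the message $x\in B$ and on the unerased set $S$, of size $k=sn$. Let $U=\{v\in V:\phi(v)|_S=0\}$, so that the list is $B\cap(x+U)$. Any $t$ given independent vectors lie in $U$ with probability at most $2^{-tk}$. Any $t$ given cosets other than $x+K$ lie in $B$ with probability at most $\alpha^t$.

Suppose that decoding fails. Put $i=\min\{m,\dim(U\cap K)\}$ and $L_i=\lfloor L/2^i\rfloor$. Then the list meets at least $L_i$ cosets other than $x+K$. Indeed $L_m=0$, while for $i<m$ each coset meets $x+U$ in $0$ or $2^i$ points. The differences between $L_i$ such cosets and $x+K$ span a subspace of $V/K$ of some dimension $j$. Since $2^j\ge L_i+1>2^{m-1-i}$, we have $m-i\le j\le L_i$.

Failure is thus witnessed by $i$ vectors of $K$ and $j$ vectors of $V$, jointly independent and all in $U$, together with one of $O(1)$ choices of $L_i$ cosets lying in $B$. For given $i$ and $j$, the probability that a witness exists is
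$$O\big((\#K)^i(\#V)^j2^{-(i+j)k}\alpha^{L_i}\big)=O\big(2^{-n[(i+j)(s-R)+i\zeta+(L_i-j)\eta]}\big).$$
Now average over $S$. The event $s\le R$ has exponent $d(R)=T_L(R)$. For $s\ge R$, the pair $(i,j)$ contributes an exponent of at least $T_{i+j}(R)+i\zeta+(L_i-j)\eta$. If $i+j=m$, this is at least $T_m(R)+G_L(\eta,\zeta)$. If $i+j>m$, it is at least $d(R)$ by (\ref{T}), since $R\ge R_{m+1}$. Some code is as good as the average, which proves Statement 1.

\subsection{Close Pairs and Close Triples}
In this subsection and the next, fix $0<s\le R_m$ and $\delta>0$, let $n$ be large, and put $k=\lceil sn\rceil$. A \emph{space of length $a$} is a finite binary vector space $V$ with a linear map $\phi:V\to\F_2^a$, not necessarily injective. We always assume $a\le n$, and we write $|v|$ for the weight of $\phi(v)$. For $B\subseteq V$ and $v\in V$, put
$$\alpha:=\#B/\#V,\qquad B_v:=B\cap(B+v),\qquad\alpha_v:=\#B_v/\#V.$$

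The next lemma uses the polynomial of \cite{MRRW}. Its case $p=1$ is an estimate of the kind proved in \cite{AB,Litsyn}. The higher powers are what allow us to iterate it.

\begin{lemma}\label{Pairs}
Let $V$ have length $a$ with $k/a\le R_1+o(1)$, and let $\#B\ge2^{(\beta_1s+\delta)n}$. Then there is a set $H$ of nonzero vectors $v$, each with $|v|\le(a-k)/2+o(n)$ and $\alpha_v\ge\alpha^2/(4n)$, such that for every fixed $p\ge1$,
$$\sum_{v\in H}\binom{a-|v|}k\alpha_v^p\gtrsim\binom ak\frac{\#V}{2^k}\,\alpha^{2p}.$$
\end{lemma}
\begin{proof}
Put $w=(a-k)/2$ and $\tau=\lfloor(a-\sqrt{a^2-k^2})/2\rfloor$, and take $t_1$ and $\Phi$ from (K2). By (K3), $t_1=w+o(n)$. Let $g$ be $\Phi^2$, scaled so that $g(|y|)$ has mean $1$ on $\F_2^a$. By (K2), both $g$ and $(t_1-t)g(t)$ are positive definite. By (K1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{g0}
g(0)\le\sum_{i<\tau}\binom ai\le2^{a\psi(k/a)}\lesssim2^{\beta_1sn},
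\end{equation}
where the last step uses the monotonicity of $\psi(\sigma)/\sigma$.

We claim that
\begin{equation}\label{gt}
g(t)\lesssim2^k\binom{a-t}k\Big/\binom ak\qquad(0\le t\le t_1+1).
\end{equation}
The normalization of $g$ gives
$$g(t)\le\frac{2^a}{\binom at}=\frac{2^k\binom{a-t}k}{\binom ak}\cdot\frac{2^{a-k}}{\binom{a-k}t},$$
which proves (\ref{gt}) for $t=w+o(n)$. It remains to show that $g(t)/\binom{a-t}k$ is non-decreasing on the integers $0\le t<\min\{w,t_1\}$. Let $\rho_t=\sqrt{(2w-t)/(a-t)}$. This decreases in $t$, and $\rho_t^2=\binom{a-t-1}k/\binom{a-t}k$. For $t\le w$ we have
$$a-2\tau\ge2\sqrt{w(a-w)}=2w/\rho_w\ge2w/\rho_t.$$
By induction on $t\le w$ we get $\Kr_\tau(t+1)\ge\rho_t\Kr_\tau(t)>0$, because (K1) and the previous case give
$$(a-t)\frac{\Kr_\tau(t+1)}{\Kr_\tau(t)}\ge\frac{2w}{\rho_t}-\frac t{\rho_t}=(a-t)\rho_t.$$
So $\Kr_\tau(t)^2/\binom{a-t}k$ is non-decreasing in this range. As $g(t)$ is proportional to $\Kr_\tau(t)^2/(t_1-t)^2$, the claim follows.

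Let $\mu$ be the probability measure on $V$ proportional to $g(|v|)$. Positive definiteness gives $\sum_vg(|v|)\ge\#V$, so $\mu(v)\le g(|v|)/\#V$. Every character $\xi$ of $V$ satisfies
$$\sum_v\xi(v)\alpha_v=\frac1{\#V}\Big(\sum_{x\in B}\xi(x)\Big)^2\ge\alpha^2\sum_v\xi(v)\ge0.$$
Applying this to the character expansions of $(t_1-t)g(t)$ and of $g$, we obtain
$$\sum_v\mu(v)(t_1+1-|v|)\alpha_v\ge\sum_v\mu(v)\alpha_v\ge\alpha^2.$$
Hence the sum of $\mu(v)\alpha_v$ over $|v|\le t_1+1$ is at least $\alpha^2/n$. The term $v=0$ is at most $\alpha^2g(0)/\#B\le\alpha^2/(4n)$ by (\ref{g0}). The terms with $\alpha_v<\alpha^2/(4n)$ total at most $\alpha^2/(4n)$. Let $H$ consist of the remaining $v$. Jensen's inequality gives $\sum_{v\in H}\mu(v)\alpha_v^p\ge(\alpha^2/(2n))^p$, and bounding $\mu(v)$ by means of (\ref{gt}) finishes the proof.
\end{proof}

For triples we use Elias's method of averaging over Hamming spheres.

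\begin{lemma}\label{Triples}
Let $V$ have length $a$ with $k/a\le R_2+o(1)$, and let $\#B\ge2^{(\beta_2s+\delta)n}$. For a triple in $B$, let $r$ be the number of coordinates at which its three images under $\phi$ agree. Then, summing over ordered triples of distinct elements of $B$,
$$\sum\binom rk\gtrsim\binom ak(\#B)^3\,4^{-k}.$$
\end{lemma}
\begin{proof}
Put $\sigma=k/a$, $\gamma=(1-\sqrt\sigma)/2$ and $r^*=(a+3k)/4$. For $y\in\F_2^a$, let $B(y)$ be the set of $x\in B$ with $\phi(x)$ at distance $\lfloor\gamma a\rfloor$ from $y$. The mean size $\nu$ of $B(y)$ satisfies $\nu\gtrsim\#B\,2^{-a\chi(\sigma)}\gtrsim2^{\delta n}$.

Let $\theta_i$ be the fraction of $B(y)$ whose image differs from $y$ at position $i$. By concavity, three independent uniform elements of $B(y)$ have
$$\E r=\sum_i\big(1-3\theta_i(1-\theta_i)\big)\ge a\big(1-3\gamma(1-\gamma)\big)=r^*.$$
So $r\ge r^*-1$ with probability at least $1/n$. If $\#B(y)\ge6n$, then at least $(\#B(y))^3/(2n)$ of these triples have distinct entries. By convexity, the number of pairs consisting of a center $y$ and such a triple is at least
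\begin{equation}\label{inc}
\frac{2^a(\nu^3-(6n)^3)}{2n}\gtrsim(\#B)^3\,2^{3ah(\gamma)-2a}.
\end{equation}

Now fix a triple with $r\ge r^*-1$. The generating function of the total distance from $y$ to the three images is $(1+z^3)^r(z+z^2)^{a-r}$. So for any $0<z<1$ the triple has at most $2^{\Psi+rh(k/r)}$ centers, where
$$\Psi:=-3\gamma a\log z+r\log(1+z^3)+(a-r)\log(z+z^2)-rh(k/r).$$
Treat $r$ as a real variable and choose $z=(1-b)/(1+b)$, where $b>0$ is defined by $r=k(3+b^{-2})/4$. Then $z$ increases with $r$, and $(1+z^3)/(z+z^2)=r/(r-k)$. At this choice $\partial\Psi/\partial r=0$ and
$$\frac{\partial\Psi}{\partial\log z}=-3\gamma a+\frac{a(3-b)}2-\frac kb=-\frac a{2b}(\sqrt\sigma-b)(2\sqrt\sigma-b).$$
For $r\ge r^*$ we have $b\le\sqrt\sigma$, so $\Psi$ is non-increasing in $r$. On $[r^*-1,r^*]$ it changes by $O(1)$. At $r=r^*$ we have $z=\gamma/(1-\gamma)$, and substitution gives $\Psi=3ah(\gamma)-ah(\sigma)-2(a-k)$. The number of centers is therefore
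$$\lesssim2^{3ah(\gamma)-2a}\,4^k\binom rk\Big/\binom ak.$$
Summing over the triples and comparing with (\ref{inc}) proves the lemma.
\end{proof}

\subsection{Affine Subspaces of Small Support}
For a subset $B$ of a space of length $a$, define
$$W_{j,p}(B):=\sum\binom{z(v_1,\dots,v_j)}k.$$
The sum is over all $x\in B$ and linearly independent $v_1,\dots,v_j\in V$ such that $x+\langle v_1,\dots,v_j\rangle$ contains at least $p$ points of $B$. Here $z(v_1,\dots,v_j)$ is the number of coordinates at which all the $\phi(v_i)$ vanish.

For $v\ne0$, restricting $\phi$ to the zero coordinates of $\phi(v)$ makes $V/\langle v\rangle$ a space of length $a-|v|$. Its subset $B_v/\langle v\rangle$ has density $\alpha_v$. Lifting tuples from the quotient gives
\begin{equation}\label{rec}
W_{j,2p}(B)\ge\sum_{v\ne0}W_{j-1,p}\big(B_v/\langle v\rangle\big).
\end{equation}
Without the binomial weights, this is the usual recursion for affine subspaces in dense sets \cite{BQ,FY}. Repeated puncturing is likewise familiar from bounds on generalized Hamming weights (see \cite{CLZ}). Lemmas \ref{Pairs} and \ref{Triples} let us combine the two with no loss in the exponent.

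For $0\le j\le m$ put $p_j:=\lfloor L^+/2^{m-j}\rfloor+1$. This sequence is $1,2,4,8,\dots$ if $L^+=2^m-1$, and $1,2,3,6,12,\dots$ otherwise. In both cases $p_j\ge j+1$.

\begin{lemma}\label{Flats}
Let $i,j\ge0$ with $i+j\le m$, and let $V$ have length $a\ge k+(n-k)2^{i+j-m}-o(n)$. Let $B\subseteq V$ be a union of cosets of a subspace $K$, and put
$$\lambda:=(\#K/\#B)^i\,\alpha^{p_j-1-j}\le1.$$
If $\lambda\,\#B\ge2^{(\beta s+\delta)n}$, then
$$W_{i+j,\,2^ip_j}(B)\gtrsim\binom ak\,\lambda\,\#B\,\Big(\frac{\#B}{2^k}\Big)^{i+j}.$$
\end{lemma}
\begin{proof}
We induct on $i+j$, for all $\delta>0$ at once. Since $(1-s)/s\ge2^m\ep/(1-\ep)$, the length hypothesis gives $k/a\le R_{i+j}+o(1)$. If $|v|\le(a-k)/2+o(n)$, then $a-|v|$ satisfies the length hypothesis for $i+j-1$.

\textbf{Case 0.} $i=j=0$. Here $W_{0,1}(B)=\binom ak\#B$, with no condition on $\#B$.

\textbf{Case 1.} $i=0$, $j=2$ and $p_2=3$. Then $\beta\ge\beta_2$, and the claim follows from Lemma \ref{Triples}, because three distinct points of a binary space are affinely independent.

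\textbf{Case 2.} $i=0$, $j\ge1$ and $p_j=2p_{j-1}$. The size hypothesis reads $\#V\alpha^{p_j-j}\ge2^{(\beta s+\delta)n}$, and the desired bound is $\binom ak\#V(\#V/2^k)^j\alpha^{p_j}$. Take $H$ from Lemma \ref{Pairs}. If $j\ge2$ and $v\in H$, then
$$\tfrac12\#V\,\alpha_v^{p_{j-1}-j+1}\gtrsim\#V\alpha^{p_j-2j+2}\ge\#V\alpha^{p_j-j}.$$
So the induction hypothesis applies to $B_v/\langle v\rangle$, with $\delta/2$ in place of $\delta$. If $j=1$, Case 0 applies to it. By (\ref{rec}) and Lemma \ref{Pairs},
$$W_{j,p_j}(B)\gtrsim\#V\Big(\frac{\#V}{2^k}\Big)^{j-1}\sum_{v\in H}\binom{a-|v|}k\alpha_v^{p_{j-1}}\gtrsim\binom ak\#V\Big(\frac{\#V}{2^k}\Big)^j\alpha^{p_j}.$$

\textbf{Case 3.} $i\ge1$. Then $\#K\ge\lambda\,\#B$, so Lemma \ref{Pairs} applies with $K$ in place of both $V$ and $B$. It gives a set $H\subseteq K$ with
$$\sum_{v\in H}\binom{a-|v|}k\gtrsim\binom ak\frac{\#B}{2^k}\cdot\frac{\#K}{\#B}.$$
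For $v\in H$ we have $B_v=B$. Passing to the quotient halves $\#K$, $\#B$ and $\#V$, and so preserves their ratios. Apply the induction hypothesis for $(i-1,j)$, with $\delta/2$, to each $B/\langle v\rangle$. Summing by (\ref{rec}) gives the claim.
\end{proof}

\subsection{The Upper Bound}
Write $G=G_{L^+}(\eta,\zeta)$ and $F=d(s)+m(s-R)+G$. Since $R\le s\le R_m$ and $G\ge0$, we have $F\ge d(R_m)$. Suppose Statement 2 is false. Then there are $\delta>0$ with $R-G>\beta s+\delta$, and an admissible sequence of codes $C=C_n$ with $P_{\rm ld}(C,L,\ep)\le2^{-n(F+2\delta)}$ for infinitely many $n$.

Let $B\subseteq C$ consist of the codewords whose conditional failure probability is at most twice the average. Then $\#B\ge\#C/2$. This probability is constant on cosets of $K=K(C)$, so $B$ is a union of such cosets. From now on $N$ is the list size for the code $B$. Removing codewords only shortens lists, so for large $n$ Lemma \ref{Moment} applies to $B$ and gives
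\begin{equation}\label{up}
\E[N^m\one_{N>L}]\le2c_0\,2^{-n(F+2\delta)}.
\end{equation}

Let $i$ attain the minimum defining $G$, and put $j=m-i$, so that $G=i\zeta+(p_j-1-j)\eta$. Apply Lemma \ref{Flats} with $V=\langle C\rangle$ and $a=n$. The rank and kernel constraints give $\lambda\gtrsim2^{-nG}$, so the size hypothesis holds and
$$W_{m,\,2^ip_j}(B)\gtrsim\binom nk\,\#B\;2^{-n[m(s-R)+G]}.$$
The left side counts tuples $(x,v_1,\dots,v_m)$ together with a $k$-set $S$ on which $v_1,\dots,v_m$ vanish. Fix $x$ and $S$, and regard them as the sent word and the unerased set. If some tuple is counted, then $N\ge2^ip_j>L$. Moreover $x+\langle v_1,\dots,v_m\rangle$ contains more than $2^{m-1}$ members of the list, so it is the affine span of $x$ and $m$ of them. There are thus at most $N^m$ possible subspaces, each with at most $2^{m^2}$ ordered bases. It follows that
$$\E[N^m\one_{N>L}]\ge2^{-m^2}(1-\ep)^k\ep^{n-k}\,\frac{W_{m,\,2^ip_j}(B)}{\#B}\gtrsim2^{-nF}.$$
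This contradicts (\ref{up}), and Theorem \ref{Bounds} is proved.\qed

\section{Proofs of Theorems \ref{Linear} and \ref{Trade}}\label{P2}
\subsection{Linear Codes}
\begin{proof}[Proof of Theorem \ref{Linear}]
The lists of a linear code have sizes that are powers of $2$. Hence $E_L^{\rm lin}(R)\le E_{2^m-1}(R,0,0)$, and Statement 2 of Theorem \ref{Bounds} gives
\begin{equation}\label{lin}
E_L^{\rm lin}(R)\le d(s)+m(s-R)\qquad(\beta_1s<R\le s\le R_m).
\end{equation}
\begin{enumerate}
\item Random linear codes attain $T_m(R)$ by \cite{CFX,Xiong}. The matching upper bound is (\ref{lin}) with $s=R_m$ when $R\le R_m$, and (\ref{sp}) otherwise.

\item For $R<R_m$, take $s$ slightly larger than $R$. By (\ref{tilt}), the right side of (\ref{lin}) is then less than $d(R)$, which equals $T_L(R)$ when $R\ge R_L$.

For $R<R_L$ we use the straight-line argument of \cite{SGB}. Let $C$ be linear, $k=\dim C-\lceil\sqrt n\rceil$ and $n_1=\lfloor k/R_L\rfloor$. With probability $\gtrsim2^{-n_1d(R_L)}$, exactly $k$ of the first $n_1$ positions are unerased. The subcode vanishing on those positions has dimension at least $\sqrt n$. Draw $m$ independent uniform words from it. They are linearly independent with probability $1-o(1)$, and their joint support in the last $n-n_1$ positions has mean size at most $(1-2^{-m})(n-n_1)$. So some linearly independent $m$-tuple has joint support of size at most $(1-2^{-m}+o(1))(n-n_1)$ there. Erasing this support causes failure. Hence
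$$E_L^{\rm lin}(R)\le\frac R{R_L}d(R_L)+\Big(1-\frac R{R_L}\Big)(1-2^{-m})\log\frac1\ep.$$
Both this bound and $T_L$ are affine on $[0,R_L]$, and they agree at $R_L$. Since $T_L(0)=-\log(\ep+(1-\ep)2^{-L})$, the hypothesis says that the bound is strictly smaller at $0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Codes of Given Rank and Kernel}
\begin{proof}[Proof of Statements 1--3 of Theorem \ref{Trade}]
Let $R\in I$ and $\Delta=D(R\|R_m)$. By (\ref{T}), $T_L(R)=T_{m+1}(R)=d(R)=T_m(R)+\Delta$. We claim that
\begin{equation}\label{both}
\min\{\Delta,G_L(\eta,\zeta)\}\le E_L(R,\eta,\zeta)-T_m(R)\le\min\{\Delta,G_{L^+}(\eta,\zeta)\}.
\end{equation}
The left inequality is Statement 1 of Theorem \ref{Bounds}. If $G_{L^+}\ge\Delta$, the right inequality is (\ref{sp}). Otherwise $G_{L^+}<\Delta<R-\beta R_m$, and it is Statement 2 of Theorem \ref{Bounds} with $s=R_m$.
\begin{enumerate}
\item For $L=L^+$ the two sides of (\ref{both}) coincide. Suppose instead that $\eta\ge\zeta$, and put $e_i=\lfloor L/2^i\rfloor+i-m\ge0$. Then $e_{m^*}=0$. For $i<m^*$ we have $\lfloor L/2^i\rfloor\ge3$, so $e_i\ge e_{i+1}+1$. Thus $e_i\ge m^*-i$ for all $i$, and $G_L=m^*\zeta$. Since $L^+$ has the same $m$ and $m^*$ as $L$, also $G_{L^+}=m^*\zeta$.

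\item For $\zeta\le1-R$ this was just shown. The definition of $T_j$ gives $\Delta=T_{m+1}(R)-T_m(R)\le1-R$, and $m^*\ge1$. So for larger $\zeta$ both sides equal $T_L(R)$, by monotonicity in $\zeta$ and (\ref{sp}).

\item When $\zeta=R$, every term of $G_L$ with $i\ge1$ is at least $R>\Delta$. Only the term $i=0$, which is $(L-m)\eta$, can affect (\ref{both}).\qedhere
\end{enumerate}
\end{proof}

\subsection{List Size Six}
\begin{proof}[Proof of Statement 4 of Theorem \ref{Trade}]
We replace the random subset by a product of quadrics. For even $b$, let $Q\subseteq\F_2^b$ be the zero set of $f(y)=1+y_1y_2+\dots+y_{b-1}y_b$, and put $u=2^{-b/2}$. Then $\E(-1)^f=-u$, so $Q$ has density $\alpha_0=(1-u)/2$.

Let $A:\F_2^3\to\F_2^b$ be a uniform affine map, and let $\Lambda$ be the probability that $A$ sends at least seven points into $Q$. Since $f$ is quadratic, $\sum_\omega f(A\omega)=0$. So seven points in $Q$ force the eighth, and
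$$\Lambda=2^{-8}\sum_{\Omega\subseteq\F_2^3}\E\prod_{\omega\in\Omega}(-1)^{f(A\omega)}.$$
For the same reason, complementary sets $\Omega$ contribute equally. An affinely independent set contributes $(-u)^{\#\Omega}$. A plane contributes $u^2$, since the bilinear form of $f$ is nondegenerate. Every set of at most four points is of one of these two kinds. Hence
$$\Lambda=2^{-7}(1-8u+O(u^2)),\qquad\text{whereas}\qquad\alpha_0^7=2^{-7}(1-7u+O(u^2)).$$
Fix $b$ so large that $\Lambda=\alpha_0^\theta$ with $\theta>7$.

Let $n'=\lfloor(R+\eta)n\rfloor$ and $t=\lfloor\eta n/\log(1/\alpha_0)\rfloor$, with $\eta$ so small that $bt\le n'$. Put $B=Q^t\times\F_2^{n'-bt}$ and $C=\phi(B)$, where $\phi:\F_2^{n'}\to\F_2^n$ is a uniform injective linear map. This code has rate $R+o(1)$ and rank at most $n'$. As in Section 3.1, the list for the message $x$ is $B\cap(x+U)$, and the union bound gives $\P(\dim U\ge j)\lesssim2^{-nT_j(R+\eta)}$.

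Failure requires $\dim U\ge3$. Given $\dim U=3$, the subspace $U$ is uniform and independent of $x$. So $x+U$ contains at least seven points of $B$ with probability $O(\Lambda^t/\alpha_0^t)=O(2^{-(\theta-1)\eta n})$. As $T_3(R+\eta)\ge T_3(R)-3\eta$, we conclude that
$$E_6(R,\eta,R)\ge\min\{T_4(R+\eta),\ T_3(R)+(\theta-4)\eta\}.$$
We have $\theta-4>3$, and $T_4(R)>T_3(R)$ for $R<R_3$. The right side therefore exceeds $T_3(R)+3\eta$ for small $\eta>0$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item In the language of \cite{FY}, the inequality $\Lambda<\alpha_0^7$ says that seven points of $\F_2^3$ do not form a Sidorenko configuration. Quadratic functions are a standard source of such examples, and we claim only the consequence for codes.
\item When $L\ne L^+$ and $\eta<\zeta$, we have in general only the two bounds (\ref{both}). For instance, when $L=4$ and the kernel is free, the gain over linear codes on $I$ lies between $\min\{\Delta,\eta\}$ and $\min\{\Delta,2\eta\}$. We have not determined it, nor the full trade-off at rates below $I$.
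\end{enumerate}
\end{remark}

\end{document}
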